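# What One Newton Step Can Absorb: Robust Centers for the Re-optimization of Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a change of the right-hand side or the objective, an interior point method can be restarted with one Newton step from a stored point. We ask how much this step can absorb if the stored point may be any strictly feasible point. The constraint matrix is fixed and the family of perturbations is known in advance. For ellipsoids of perturbations containing zero, we show that the step with decoupled primal and dual directions, taken from a suitable point, restores strict feasibility whenever any affine rule does. Among symmetric convex bodies of dimension at least three, only ellipsoids have this property for all linear programs. For every compact symmetric family of feasible perturbations spanning $k$ dimensions and every $\beta\in(0,1)$, one point absorbs the whole family scaled by $\beta/k$, whatever the size and conditioning of the problem. The factor $1/k$ is best possible. On the central path of a problem with $n$ variables the worst-case factor is of order $1/n$, even for $k=1$. We bound the duality gap of the point that attains $\beta/k$ and show how to compute it by convex optimization.

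**Key words.** interior point methods, warm start, affine decision rules, second-order cone programming

**AMS subject classifications.** 90C51, 90C05, 90C31

## 1. Introduction

Decomposition methods solve many linear programs that differ only in the right-hand side or only in the objective. The changes may be large, but they lie in a subspace known beforehand. Its dimension is at most the number of linking variables in Benders decomposition, and at most the number of linking constraints in Dantzig-Wolfe decomposition. It can be far smaller than either dimension of the subproblem.

The usual way to restart an interior point method in this setting is to store a well-centered, non-optimal iterate [5] and to correct it with a Newton step. Yıldırım and Todd [19] determine the perturbations for which this step is feasible at a given point. Yıldırım and Wright [20] use condition numbers to estimate how far one must go back along the central path. Gondzio and Grothey [6] compute the primal and dual corrections separately and measure perturbations relative to the stored point. For a problem with $n$ variables, their estimates guarantee that relative perturbations of order $1/\sqrt n$ are absorbed in one step. Later work modifies the starting point or the blocked direction [3, 7, 15], or bounds the changes that keep the old center in the region of quadratic convergence [8].

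These analyses start from a point supplied by the previous solve and ask what can be done with it. We reverse the question. *Given the family of perturbations, which point should be stored, and how much can the step of [6] absorb from it?* To our knowledge this question has not been studied.

There is an obvious limit. The Newton step is linear in the perturbation, so it cannot do better than the best affine rule for producing feasible solutions. One would expect it to do much worse, because it is determined by only $n$ scaling factors. We prove that for ellipsoids it attains the limit exactly (Theorem 3.4). The reason is that the Newton equations for all perturbations in an ellipsoid, taken together, are central path equations of a second-order cone program. We call the resulting points of the linear program *robust centers*.

This leads to a guarantee free of the problem size. Take any compact symmetric set of perturbations that spans $k$ dimensions and keeps the problem feasible. For every $\beta\in(0,1)$, a single robust center absorbs this set scaled by $\beta/k$ (Theorem 4.2). Its duality gap is controlled by second differences of the optimal value, and no condition number appears. The factor $1/k$ cannot be improved. Points in a fixed symmetric neighborhood of the central path, as used in [6], may absorb only a fraction $O(1/n)$ (Proposition 4.3).

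Several ingredients are known. Affine rules over ellipsoids lead to second-order cone constraints, as shown by Ben-Tal, Goryashko, Guslitzer and Nemirovski [2]. Zhen and den Hertog [21] maximize the volume of an ellipsoid that admits such a rule. The volume argument behind the factor $k$ goes back to John [9] and Lewis [13]. Lee and Sidford [12] use unequal complementarity products to replace $n$ by the rank of the constraint matrix in iteration bounds, up to logarithmic factors. Our weights are adapted to the perturbations instead. Closest in spirit is the classical fact that a minimax fit is a weighted least squares fit for suitable weights [11]. Here, however, the weights are not free. They must be the ratios $s_j/x_j$ of a feasible primal-dual pair, and the same pair must leave room for both the primal and the dual step. Our contribution is that such a pair exists.

Section 2 fixes the notation. In Section 3 we construct robust centers and treat ellipsoids. In Section 4 we treat general symmetric families and give lower bounds. Section 5 shows how to compute the stored point, and Section 6 concludes.

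## 2. Preliminaries

Let $A\in\mathbb R^{m\times n}$ have full row rank. We work with the pair

$$
\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}, \tag{2.1}
$$

and write $\phi(b,c)$ for the common optimal value. Throughout we assume that

$$
\mathcal F^0=\{(x,y,s):\ Ax=b,\ A^Ty+s=c,\ x>0,\ s>0\}\neq\emptyset .
$$

We put $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$ and $\Theta=XS^{-1}$, and $e$ is the vector of ones. Unmarked norms are Euclidean. The $j$th row of a matrix $Z$ is $Z_j$, and $\langle Z,W\rangle=\operatorname{tr}(Z^TW)$. "Symmetric" always refers to the origin when applied to a set.

The $\mu$-center is the point of $\mathcal F^0$ with $XSe=\mu e$. The neighborhood $N_\infty(\gamma_l,\gamma_u)$ consists of the points of $\mathcal F^0$ with

$$
\gamma_l\,x^Ts/n\le x_js_j\le\gamma_u\,x^Ts/n\qquad\text{for all }j.
$$

Dropping the upper bound gives the wide neighborhood $N_{-\infty}(\gamma_l)$.

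### 2.1. Feasibility Restoration Steps

Suppose that $(b,c)$ becomes $(b+\xi_b,c+\xi_c)$, with $A$ unchanged. At a point of $\mathcal F^0$ the Newton system is

$$
A\Delta x=\xi_b,\qquad A^T\Delta y+\Delta s=\xi_c,\qquad S\Delta x+X\Delta s=0. \tag{2.2}
$$

Its unique solution is the *coupled step* of [19, 20]. The *decoupled step* of [6] takes $\Delta x$ from (2.2) with $\xi_c=0$, and $(\Delta y,\Delta s)$ from (2.2) with $\xi_b=0$. This gives

$$
\Delta x=\Theta A^T(A\Theta A^T)^{-1}\xi_b,\qquad
\Delta s=\bigl(I-A^T(A\Theta A^T)^{-1}A\Theta\bigr)\xi_c. \tag{2.3}
$$

In particular, $\Delta x$ minimizes $\Delta x^T\Theta^{-1}\Delta x$ subject to $A\Delta x=\xi_b$.

A step *absorbs* $(\xi_b,\xi_c)$ if $x+\Delta x>0$ and $s+\Delta s>0$. We say that a point absorbs a set of perturbations if the decoupled step from it absorbs every member of the set.

We shall use once the theorem of Dikin [4] and Stewart [17] that $\|(A\Theta A^T)^{-1}A\Theta\|$ is bounded over all positive diagonal matrices $\Theta$. The value of this bound enters none of our estimates.

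### 2.2. Affine Rules

A set $\mathcal U$ of right-hand side perturbations *admits an affine rule* if there is an affine map $x(\cdot)$ with

$$
Ax(\xi)=b+\xi,\qquad x(\xi)>0\qquad\text{for all }\xi\in\mathcal U .
$$

For a set $\mathcal V$ of objective perturbations we require affine maps with $A^Ty(\xi)+s(\xi)=c+\xi$ and $s(\xi)>0$ on $\mathcal V$. If a point absorbs $\mathcal U\times\mathcal V$, then the decoupled step provides affine rules for both sets.

For a matrix $B$ let $\mathcal E(B)=\{Bu:\|u\|\le1\}$. An *ellipsoid* is a translate of such a set. It may be flat, so segments and points are included.

## 3. Absorbing Ellipsoids of Perturbations

We first study the coupled step, for which the link with cone programming is direct. The results for the decoupled step will follow from a special choice of data.

### 3.1. Robust Centers

Fix $U\in\mathbb R^{m\times\ell}$ and $V\in\mathbb R^{n\times\ell}$, and consider the perturbations $(Uu,Vu)$ with $\|u\|\le1$. At a point of $\mathcal F^0$ define the *Newton matrices* $(Z,Y,W)$ by

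$$
AZ=U,\qquad A^TY+W=V,\qquad SZ+XW=0, \tag{3.1}
$$

and set

$$
h_j=Z_j/x_j=-W_j/s_j,\qquad \pi_j=x_js_j\,(1-\|h_j\|^2).
$$

The coupled step replaces $x_j$ with $x_j(1+h_ju)$ and $s_j$ with $s_j(1-h_ju)$. It therefore absorbs the whole family if and only if every $\pi_j$ is positive. In that case $\pi_j$ is the smallest value that the $j$th complementarity product can have after the step.

Affine rules for the same family correspond to the solutions, with strict inequalities, of

$$
Ax=b,\qquad AZ=U,\qquad \|Z_j\|\le x_j\quad\text{for all }j, \tag{3.2}
$$

$$
A^Ty+s=c,\qquad A^TY+W=V,\qquad \|W_j\|\le s_j\quad\text{for all }j. \tag{3.3}
$$

These are the feasible sets of a dual pair of second-order cone programs with primal objective $c^Tx+\langle V,Z\rangle$. On the central path of such a pair [1] we have

$$
x_js_j+Z_jW_j^T=\mu,\qquad s_jZ_j+x_jW_j=0.
$$

The second equation is exactly the last equation of (3.1).

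**Theorem 3.1.** *The following statements are equivalent.*

*(a) Both (3.2) and (3.3) have solutions in which all inequalities are strict.*

*(b) For every $\mu>0$, exactly one point of $\mathcal F^0$ satisfies $\pi_j=\mu$ for all $j$.*

*(c) From some point of $\mathcal F^0$ the coupled step absorbs $(Uu,Vu)$ for all $\|u\|\le1$.*

*Proof.* We have seen that (b) implies (c). A point as in (c), together with its Newton matrices, gives (a).

Assume (a). On the strict solutions of (3.2) consider the strictly convex function

$$
f(x,Z)=c^Tx+\langle V,Z\rangle-\frac\mu2\sum_j\log\bigl(x_j^2-\|Z_j\|^2\bigr).
$$

Let $(\bar y,\bar s,\bar Y,\bar W)$ be a strict solution of (3.3), and put $\delta_j=\bar s_j-\|\bar W_j\|>0$. On (3.2), the linear part of $f$ differs by a constant from $\bar s^Tx+\langle\bar W,Z\rangle$, which is at least $\sum_j\delta_jx_j$. Hence

$$
f(x,Z)\ge\text{const}+\sum_j(\delta_jx_j-\mu\log x_j)-\frac\mu2\sum_j\log\bigl(1-\|Z_j\|^2/x_j^2\bigr).
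$$

The sublevel sets of $f$ are therefore compact, and $f$ has a unique minimizer. It is characterized by the existence of multipliers $y,Y$ such that $s=c-A^Ty$ and $W=V-A^TY$ satisfy

$$
s_j=\frac{\mu x_j}{x_j^2-\|Z_j\|^2},\qquad W_j=-\frac{\mu Z_j}{x_j^2-\|Z_j\|^2}. \tag{3.4}
$$

These equations say that $s>0$, that $SZ+XW=0$, and that $\pi_j=\mu$ for all $j$. This proves existence. Conversely, a point of $\mathcal F^0$ with all $\pi_j=\mu$, together with its Newton matrices, solves (3.2) strictly and satisfies (3.4). This proves uniqueness. □

We call the point in (b) the *robust $\mu$-center* for $(U,V)$. For $U=0$ and $V=0$ it is the ordinary $\mu$-center. In general its complementarity products are at least $\mu$, and they are large where the step may use almost all of $x_j$ or $s_j$.

### 3.2. The Decoupled Step

Given matrices $B$ with $m$ rows and $C$ with $n$ rows, we use the *split data*

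$$
U=[B,\ 0],\qquad V=[0,\ C]. \tag{3.5}
$$

Partition $Z=[Z^b,Z^c]$, $W=[W^b,W^c]$ and $h_j=[p_j,q_j]$ accordingly. Then $AZ^c=0$, and the columns of $W^b$ lie in the range of $A^T$. The decoupled step for $(Bu,Cv)$ is $\Delta x=Z^bu$, $\Delta s=W^cv$. It leads to

$$
x_j^+=x_j(1+p_ju),\qquad s_j^+=s_j(1-q_jv).
$$

**Lemma 3.2.** *Suppose that a point of $\mathcal F^0$ has $\pi_j\ge\mu>0$ for all $j$, with the data (3.5). Then it absorbs $\mathcal E(B)\times\mathcal E(C)$, and after each such step*

$$
x_j^+s_j^+\ge\mu/2\quad\text{for all }j,\qquad (x^+)^Ts^+\le2\,x^Ts. \tag{3.6}
$$

*Proof.* Put $w_j=x_js_j$. Since $\|p_j\|^2+\|q_j\|^2<1$, the new point is positive. The identity

$$
2(1-p)(1-q)=(1-p^2-q^2)+(1-p-q)^2
$$

gives $x_j^+s_j^+\ge w_j(1-\|p_j\|)(1-\|q_j\|)\ge\pi_j/2$.

Next, $\sum_jw_j(p_ju)(q_jv)=-(W^bu)^T(Z^cv)=0$. Using this twice, with the Cauchy-Schwarz inequality, we obtain

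$$
(x^+)^Ts^+-x^Ts=\sum_jw_j(p_ju-q_jv)\le\Bigl(x^Ts\sum_jw_j\bigl[(p_ju)^2+(q_jv)^2\bigr]\Bigr)^{1/2}\le x^Ts. \qquad\square
$$

The next lemma bounds the duality gap of a robust center in terms of the gap of any competing rule.

**Lemma 3.3.** *Suppose that $(\bar x,\bar Z^b)$ solves (3.2) with $U=B$, and that $(\bar y,\bar s,\bar Y^c,\bar W^c)$ solves (3.3) with $V=C$, not necessarily strictly. Let $0<\beta<1$ and $\mu>0$. Then the robust $\mu$-center for the split data built from $\beta B$ and $\beta C$ exists and satisfies*

$$
x^Ts\le\frac{n\mu+\beta\,\bar x^T\bar s}{1-\beta}.
$$

*Proof.* Put $\bar Z=[\bar Z^b,0]$, $\bar Y=[0,\bar Y^c]$ and $\bar W=[0,\bar W^c]$, so that $\langle\bar Z,\bar W\rangle=0$. Combine these solutions, with weight $\beta$, with a point of $\mathcal F^0$ extended by zero matrices, with weight $1-\beta$. The result verifies condition (a) of Theorem 3.1, so the robust center exists.

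Let $G=x^Ts$. The null space of $A$ is orthogonal to the range of $A^T$, so

$$
(x-\bar x)^T(s-\bar s)=0,\qquad\langle Z-\beta\bar Z,\ W-\beta\bar W\rangle=0.
$$

Summing the equations $\pi_j=\mu$ gives $G-n\mu=-\langle Z,W\rangle$. Consequently

$$
G-n\mu=-\beta\langle\bar Z,W\rangle-\beta\langle Z,\bar W\rangle\le\beta(\bar x^Ts+x^T\bar s)=\beta(G+\bar x^T\bar s).\qquad\square
$$

If the coupled step absorbs a perturbation, it also absorbs its negative. The decoupled step is free of this restriction, and so it can handle ellipsoids with arbitrary centers.

**Theorem 3.4.** *Let $\mathcal U\subset\mathbb R^m$ and $\mathcal V\subset\mathbb R^n$ be ellipsoids that contain the origin. Some point of $\mathcal F^0$ absorbs $\mathcal U\times\mathcal V$ if and only if $\mathcal U$ and $\mathcal V$ admit affine rules.*

*Proof.* Necessity was noted in Section 2.2. For sufficiency write

$$
b+\mathcal U=\hat b+\mathcal E(B),\qquad c+\mathcal V=\hat c+\mathcal E(C).
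$$

The affine rules give condition (a) of Theorem 3.1 for the problem with data $(\hat b,\hat c)$ and the split data (3.5). Let $(\hat x,\hat y,\hat s)$ be its robust $\mu$-center.

By (2.3) and the Dikin-Stewart theorem, $Z^b$ and $W^c$ are bounded independently of $\mu$. Choose $\mu$ so large that $2\|Z^b_j\|\,\|W^c_j\|<\mu$ for all $j$. Division by $\hat x_j\hat s_j$ gives

$$
2\|p_j\|\,\|q_j\|<1-\|p_j\|^2-\|q_j\|^2,\qquad\text{that is,}\qquad\|p_j\|+\|q_j\|<1.
$$

For $\|u\|\le1$ and $\|v\|\le1$ we can thus define positive vectors by

$$
x_j(u,v)=\hat x_j(1+p_ju-q_jv),\qquad s_j(u,v)=\hat s_j(1+p_ju-q_jv).
$$

In matrix form,

$$
x(u,v)=\hat x+Z^bu-Z^cv,\qquad s(u,v)=\hat s-W^bu+W^cv.
$$

Hence this pair is strictly feasible for the data $(\hat b+Bu,\hat c+Cv)$. All these pairs have the same scaling $\Theta=\hat X\hat S^{-1}$, and so the maps (2.3) are the same at all of them.

Choose $u_0,v_0$ of norm at most one with $\hat b+Bu_0=b$ and $\hat c+Cv_0=c$. The pair $x(u_0,v_0)$, $s(u_0,v_0)$ defines a point of $\mathcal F^0$. Every member of $\mathcal U\times\mathcal V$ has the form $(B(u-u_0),C(v-v_0))$ with $\|u\|,\|v\|\le1$. The decoupled step for it leads to $x(u,v_0)>0$ and $s(u_0,v)>0$. □

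The theorem makes no claim about the duality gap. For centered ellipsoids, Lemma 3.3 supplies a bound at the price of the factor $\beta$.

A segment joining two strictly feasible problems admits an affine rule, by interpolation. This gives the following consequence.

**Corollary 3.5.** *Every single perturbation $(\xi_b,\xi_c)$ that leaves both problems (2.1) strictly feasible is absorbed by one decoupled step from some point of $\mathcal F^0$.*

## 4. Absorbing General Families of Perturbations

For other sets the Newton step can be compared with two benchmarks: all perturbations that preserve feasibility, and those covered by an affine rule. We take them in this order.

### 4.1. Comparison with All Feasible Perturbations

Let $\mathcal U\subset\mathbb R^m$ and $\mathcal V\subset\mathbb R^n$ be nonempty, compact and symmetric. We call them *feasible* if the primal problem is feasible for each right-hand side in $b+\mathcal U$, and the dual problem is feasible for each objective in $c+\mathcal V$. In that case define

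$$
\tau_P=\max_{\xi\in\mathcal U}\frac{\phi(b+\xi,c)+\phi(b-\xi,c)}2,\qquad
\tau_D=\min_{\xi\in\mathcal V}\frac{\phi(b,c+\xi)+\phi(b,c-\xi)}2,
$$

and $\omega=\omega(\mathcal U,\mathcal V)=\tau_P-\tau_D$. The function $\phi$ is convex in $b$ and concave in $c$, so $\tau_D\le\phi(b,c)\le\tau_P$.

The number $\omega$ is a lower bound on the gap of any point that absorbs $\mathcal U\times\mathcal V$. Indeed, $x\pm\Delta x$ are then feasible for $b\pm\xi$, which gives $c^Tx\ge\tau_P$. In the same way $b^Ty\le\tau_D$.

We select an ellipsoid by the determinant argument of Lewis [13].

**Lemma 4.1.** *Let $E\in\mathbb R^{m\times k}$ have rank $k$ and let $\tau\in\mathbb R$. Let $\mathcal K$ be the set of $\eta\in\mathbb R^k$ for which both right-hand sides $b\pm E\eta$ are feasible and their optimal values have mean at most $\tau$. If $\mathcal K$ spans $\mathbb R^k$, then the problem*

$$
\max\bigl\{|\det T|:\ A\bar x=b,\ \ A\bar Z=ET,\ \ \|\bar Z_j\|\le\bar x_j\ \text{for all }j,\ \ c^T\bar x\le\tau\bigr\} \tag{4.1}
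$$

*has an optimal solution. Every optimal $T\in\mathbb R^{k\times k}$ is nonsingular and satisfies $\|T^{-1}\eta\|\le k$ for all $\eta\in\mathcal K$.*

*Proof.* The primal level sets are bounded because the dual is strictly feasible. So $\bar x$, $\bar Z$ and $T$ are bounded, and the feasible set of (4.1) is compact and convex.

Take $\eta\in\mathcal K$, optimal solutions $x',x''$ for $b+E\eta$ and $b-E\eta$, and a unit vector $v$. Then

$$
\bar x=\tfrac12(x'+x''),\qquad\bar Z=\tfrac12(x'-x'')v^T
$$

show that the matrix $\eta v^T$ is feasible. Since $\mathcal K$ spans $\mathbb R^k$, some average of such matrices is nonsingular. Hence an optimal $T$ exists and is nonsingular.

The derivative of $\log|\det|$ at $T$ in the direction $\eta v^T-T$ equals $v^TT^{-1}\eta-k$. It cannot be positive, and $v$ is arbitrary. □

The lemma has a dual form for $E\in\mathbb R^{n\times k}$ with $AE=0$. The set $\mathcal K$ is then defined by the objectives $c\pm E\eta$ and a mean value of at least $\tau$. The constraints become

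$$
A^T\bar y+\bar s=c,\qquad A^T\bar Y+\bar W=ET,\qquad\|\bar W_j\|\le\bar s_j,\qquad b^T\bar y\ge\tau .
$$

Here $\bar s$ is bounded by strict primal feasibility. The matrix $T$ is bounded because $ET$ is the orthogonal projection of $\bar W$ onto the null space of $A$. The rest of the proof is unchanged.

**Theorem 4.2.** *Let $\mathcal U$ and $\mathcal V$ be compact, symmetric and feasible, each spanning a subspace of dimension at most $k$, where $k\ge1$. For every $\beta\in(0,1)$ and $\mu>0$ there is a robust $\mu$-center that absorbs*

$$
\frac\beta k\,(\mathcal U\times\mathcal V)\qquad\text{and satisfies}\qquad x^Ts\le\frac{n\mu+\beta\,\omega(\mathcal U,\mathcal V)}{1-\beta}.
$$

*After each of these steps (3.6) holds.*

*Proof.* Adding a vector from the range of $A^T$ to $\xi_c$ changes neither $\Delta s$, nor dual feasibility, nor $\tau_D$. We may therefore replace $\mathcal V$ with its orthogonal projection onto the null space of $A$.

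Apply Lemma 4.1 with $\tau=\tau_P$ and a basis $E$ of the span of $\mathcal U$, and put $B=ET$. Then $\mathcal U/k\subset\mathcal E(B)$, and (3.2) with $U=B$ has a solution with $c^T\bar x\le\tau_P$. If $\mathcal U=\{0\}$, take $B=0$ and an optimal $\bar x$ instead. In the same way, the dual form gives $C$ with $\mathcal V/k\subset\mathcal E(C)$ and a solution of (3.3) with $V=C$ and $b^T\bar y\ge\tau_D$.

Now $\bar x^T\bar s=c^T\bar x-b^T\bar y\le\omega$, and Lemmas 3.3 and 3.2 give the result. □

For example, take $\beta=1/2$ and $n\mu\ge\omega$. The stored point has gap at most $3n\mu$. After the step we are in $N_{-\infty}(1/12)$ for the new problem, with gap at most $6n\mu$. The long-step path-following method [18, Chapter 5] can continue from there without re-centering.

The theorem also locates the gap needed for one-step absorption. To absorb $\mathcal U\times\mathcal V$, a gap of $\omega(\mathcal U,\mathcal V)$ is necessary. Any allowance larger than $\omega(2k\,\mathcal U,2k\,\mathcal V)$ is sufficient, provided the magnified sets are feasible.

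For comparison, consider the ordinary $\mu$-center, and let $x',x''$ be optimal for $b\pm\xi$ with $\xi\in\mathcal U$. The minimizing property of $\Delta x$ gives

$$
\|X^{-1}\Delta x\|\le\tfrac12\|X^{-1}(x'-x'')\|_1\le\frac{s^T(x'+x'')}{2\mu}\le\frac{\tau_P-b^Ty}\mu\le n+\frac\omega\mu .
$$

So for $n\mu\ge\omega$ the $\mu$-center absorbs a fraction of order $1/n$ of $\mathcal U$. One example shows that both $1/k$ and $1/n$ are the right answers.

**Proposition 4.3.** *For all $k\ge1$ and $n\ge2k+1$ there are a linear program with $n$ variables and a feasible symmetric $k$-dimensional polytope $\mathcal U$, with $\omega(\mathcal U,\{0\})=0$, such that the following holds. If a point of $\mathcal F^0$ absorbs $t\,\mathcal U\times\{0\}$, then $t<1/k$. If the point lies in $N_\infty(\gamma_l,\gamma_u)$, then $t<2\gamma_u/n$, whatever its duality gap.*

*Proof.* Take $c=0$ and the constraints

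$$
x_i-x_{k+i}=0\quad(i=1,\dots,k),\qquad e^Tx=1.
$$

Let $\mathcal U$ consist of the changes $\eta$ to the first $k$ right-hand sides with $\|\eta\|_1\le1$. This set is feasible and $\omega=0$.

If a point absorbs both changes $\pm t$ of the $i$th right-hand side, then $|\Delta x|<x$ componentwise. Hence

$$
t=\Delta x_i-\Delta x_{k+i}<x_i+x_{k+i}.
$$

Summing over $i$ gives $kt<1$.

Dual slacks have the form $s_i=\sigma+\lambda_i$ and $s_{k+i}=\sigma-\lambda_i$ for $i\le k$, and $s_j=\sigma$ otherwise. Thus $x^Ts=\sigma$. In $N_\infty(\gamma_l,\gamma_u)$ we get

$$
\sigma(x_i+x_{k+i})=x_is_i+x_{k+i}s_{k+i}\le2\gamma_u\sigma/n,
$$

and so $t<2\gamma_u/n$. □

In this example no amount of backtracking along the central path helps. The obstacle is the upper bound on the complementarity products.

### 4.2. Comparison with Affine Rules

The restriction to ellipsoids in Theorem 3.4 is essential. To show this we use Kakutani's theorem [10]: a real normed space of dimension at least three is Euclidean if each of its two-dimensional subspaces is the range of a projection of norm one.

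**Theorem 4.4.**

*(a) Let $\mathcal U$ and $\mathcal V$ be compact convex symmetric sets of dimension at most $k$ that admit affine rules. Then some point of $\mathcal F^0$ absorbs $k^{-1/2}(\mathcal U\times\mathcal V)$.*

*(b) Let $\mathcal K\subset\mathbb R^k$, $k\ge3$, be a symmetric convex body that is not an ellipsoid. There are a linear program with $\mathcal F^0\ne\emptyset$ and an injective linear map $E$ such that $E\mathcal K$ admits an affine rule, but no point of $\mathcal F^0$ absorbs $E\mathcal K\times\{0\}$.*

*(c) Let $\mathcal K=[-1,1]^k$, where $k\ge2$ is a power of two, and let $t>2/\sqrt k$. Then the program and $E$ can be chosen so that $E\mathcal K$ admits an affine rule, but no point absorbs $tE\mathcal K\times\{0\}$.*

*Proof.* By John's theorem [9], a symmetric convex body in $\mathbb R^k$ contains a centered ellipsoid that contains the body scaled by $k^{-1/2}$. So (a) follows from Theorem 3.4.

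For (b) and (c), let $\|\cdot\|_{\mathcal K}$ be the norm with unit ball $\mathcal K$. For a subspace $L\subset\mathbb R^k$, let $\lambda(L)$ be the smallest operator norm of a projection with kernel $L$. The minimum is attained. We show that if $t\lambda(L)>1$, then there is a program in which $E\mathcal K$ admits an affine rule and $tE\mathcal K\times\{0\}$ is absorbed by no point.

Approximating $\mathcal K$ by a polytope, choose a matrix $M$ with

$$
\frac{\|u\|_{\mathcal K}}{t\lambda(L)}\le\|Mu\|_\infty<\|u\|_{\mathcal K}\qquad\text{for all }u\ne0. \tag{4.2}
$$

Use three blocks of variables $x=(x',x'',x''')$. Let $A$ have full row rank and null space $\{(Mz,-Mz,0):z\in L\}$. With $\rho>\max_{u\in\mathcal K}\|u\|_\infty$, put

$$
b=A(e,e,\rho e),\qquad c=e,\qquad Eu=A(Mu,-Mu,u).
$$

Then $\mathcal F^0\ne\emptyset$, the map $E$ is injective, and $(e+Mu,\,e-Mu,\,\rho e+u)$ is an affine rule for $E\mathcal K$.

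At any point of $\mathcal F^0$, the primal step for $Eu$ is $(M\Pi u,-M\Pi u,u)$, where $\Pi u$ minimizes a fixed positive definite quadratic form over $u+L$. Thus $\Pi$ is a projection with kernel $L$. Moreover $x'+x''=2e$. If the point absorbs $tE\mathcal K\times\{0\}$, then by symmetry

$$
t\,|M\Pi u|<\min(x',x'')\le e\qquad\text{for all }u\in\mathcal K .
$$

By (4.2) this gives $\|\Pi u\|_{\mathcal K}<\lambda(L)$ for all $u\in\mathcal K$, a contradiction.

For (b), apply Kakutani's theorem to the dual norm. It gives a two-dimensional subspace onto which every projection has norm greater than one. Let $L$ be its orthogonal complement. Passing to transposes shows that $\lambda(L)>1$, and we take $t=1$.

For (c) we use a Hadamard construction in the manner of Sobczyk [16]. Let $H$ be the Sylvester matrix of order $k$. It is symmetric, has entries $\pm1$ and trace zero, and satisfies $H^2=kI$. Let $L$ be its eigenspace for $-\sqrt k$, which has dimension $k/2$. Every projection $\Pi$ with kernel $L$ satisfies $\Pi H=\sqrt k\,\Pi$, so $\operatorname{tr}(\Pi H)=k^{3/2}/2$. Some diagonal entry of $\Pi H$ is therefore at least $\sqrt k/2$. The columns of $H$ lie in $\mathcal K$, and hence $\lambda(L)\ge\sqrt k/2$. □

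## 5. Computing the Stored Point

The point of Theorem 4.2 is found in two stages. The first selects the ellipsoids. The second moves from the ordinary center to the robust one.

### 5.1. Selecting the Ellipsoids

Problem (4.1) needs only a basis $E$ of the perturbation subspace and a level $\tau>\phi(b,c)$. The set $\mathcal U$ itself need not be known. The constraints are preserved when $T$ and $\bar Z$ are multiplied on the right by an orthogonal matrix. By the polar decomposition we may thus restrict $T$ to be symmetric positive definite. Then (4.1) is the convex problem of maximizing $\log\det T$ under second-order cone constraints, as in [21].

Low accuracy is enough. Suppose that $\det T$ is at least half of the optimum, and take $\alpha=1/k$ in

$$
\det\bigl((1-\alpha)T+\alpha\eta v^T\bigr)=(1-\alpha)^{k-1}\bigl(1-\alpha+\alpha\,v^TT^{-1}\eta\bigr)\det T .
$$

Since $(1-1/k)^{k-1}>1/3$, the conclusion of Lemma 4.1 holds with $6k$ in place of $k$.

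An optimal $T$ also provides a test for choosing among stored candidates, a task considered in [6]. If $\|T^{-1}\eta\|\le\beta$, the stored point absorbs $E\eta$. If $\|T^{-1}\eta\|>k$, no point with $c^Tx\le\tau$ absorbs both $E\eta$ and $-E\eta$. Given $\eta$, the test costs $O(k^2)$ operations.

### 5.2. Moving to the Robust Center

We keep $\mu$ fixed and let the ellipsoid grow from a point to its full size. Write $z=[x,Z]$ and $F(z)=-\sum_j\log(x_j^2-\|Z_j\|^2)$. For $0\le t\le1$ let $z(t)$ solve

$$
\min\Bigl\{\tfrac2\mu\bigl(c^Tx+t\langle V,Z\rangle\bigr)+F(z):\ Ax=b,\ AZ=tU\Bigr\}. \tag{5.1}
$$

By the proof of Theorem 3.1, this gives the robust $\mu$-center for $(tU,tV)$.

Let $\|\cdot\|_z$ be the norm defined by $\nabla^2F(z)$. Let $d(z,t)$ be the Newton step for (5.1) at $z$. It minimizes the quadratic model of the objective subject to $z+d$ satisfying the equality constraints. It is affine in $t$, so the choice of $t$ below amounts to solving a quadratic equation.

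> **Computing a Robust Center**
>
> **Input**
> matrices $U,V$; a point of $\mathcal F^0$ with $\|XSe-\mu e\|\le\mu/120$.
>
> **Initialize**
> $z:=[x,0]$; $t:=0$.
>
> **Grow the ellipsoid**
> **while** $t<1$ **do**
> &emsp; $t:=\max\{t'\le1:\ \|d(z,t')\|_z\le1/10\}$;
> &emsp; $z:=z+d(z,t)$;
> **end-while**
>
> **Refine**
> **loop**
> &emsp; $[s,W]:=-\frac\mu2\bigl(\nabla F(z)+\nabla^2F(z)\,d(z,1)\bigr)$; find $y$ from $A^Ty=c-s$;
> &emsp; compute the numbers $\pi_j$ of the point $(x,y,s)$ by solving (3.1);
> &emsp; **if** $\min_j\pi_j\ge\mu/2$ **then return** $(x,y,s)$;
> &emsp; $z:=z+d(z,1)$;
> **end-loop**

The function $F$ is self-concordant. We use the following standard facts [14, Section 4.1].

1. If $\|d\|_z=\lambda<1$, then $z+d$ is in the domain of $F$, and the norms at $z$ and $z+d$ differ by a factor of at most $1/(1-\lambda)$.
2. In that case $\nabla F(z+d)-\nabla F(z)-\nabla^2F(z)d$ has dual norm at most $(\lambda/(1-\lambda))^2$ at $z+d$. So a full Newton step of norm $\lambda$ is followed, for the same $t$, by one of norm at most $(\lambda/(1-\lambda))^2$.
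3. If $z$ is feasible in (5.1) and $\|d(z,t)\|_z=\lambda<1$, then $\|z-z(t)\|_z\le\lambda/(1-\lambda)$.

**Theorem 5.1.** *Suppose that the robust $\mu$-center for $(U,V)$ exists and has duality gap $G$. In exact arithmetic the first loop makes at most $1+16\sqrt{2(G/\mu-n)}$ iterations, and the second makes $O(\log\log(4G/\mu))$. The output lies in $\mathcal F^0$ and satisfies $x^Ts\le1.1\,G$ and $\pi_j\ge\mu/2$ for all $j$.*

*Proof.* Initially $\|d(z,0)\|_z\le\sqrt2\,\|XSe/\mu-e\|<1/81$. By fact 2, the bound $\|d(z,t)\|_z\le1/81$ holds after every iteration.

*The first loop.* Let $s(t),Y(t),W(t)$ be the dual quantities that belong to $z(t)$, and put

$$
\psi(t)=\langle U,Y(t)\rangle-\langle V,Z(t)\rangle .
$$

By (3.4), $[s(t),W(t)]=-\frac\mu2\nabla F(z(t))$. For $t<t'$, the change in $x$ is orthogonal to the change in $s$. The constraints on $Z$ and $W$ then give

$$
\bigl\langle\nabla F(z(t'))-\nabla F(z(t)),\ z(t')-z(t)\bigr\rangle=\tfrac2\mu\,(t'-t)\bigl(\psi(t')-\psi(t)\bigr). \tag{5.2}
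$$

Since $F$ is convex, $\psi$ is nondecreasing. Also $\psi(0)=0$ and $\psi(1)=-\langle Z(1),W(1)\rangle=G-n\mu$.

Consider an iteration that starts at $z$ and moves from $t$ to $t'<1$. Its step has norm exactly $1/10$. In the norm at $z$, facts 1 and 3 place $z(t)$ within $1/80$ of the old iterate and $z(t')$ within $1/72$ of the new one. Hence $\|z(t')-z(t)\|_z\ge0.073$, and both points lie within $0.12$ of $z$. By fact 1, the left side of (5.2) is at least $(0.88\cdot0.073)^2>1/256$.

Take square roots in (5.2) and sum over $N$ such iterations. The Cauchy-Schwarz inequality gives $N/16\le\sqrt{2(G-n\mu)/\mu}$, as required.

*The second loop.* Let $\lambda=\|d(z,1)\|_z\le1/81$ and $[s^\circ,W^\circ]=-\frac\mu2\nabla F(z)$. The optimality conditions of the Newton step show that $[s,W]$ satisfies the equations of (3.3) for some $y,Y$.

The $j$th block of $\nabla^2F(z)$ has largest eigenvalue $2/(x_j-\|Z_j\|)^2$, and $s_j^\circ\ge\mu/(2(x_j-\|Z_j\|))$. Therefore

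$$
\bigl\|[s_j-s_j^\circ,\ W_j-W_j^\circ]\bigr\|\le\sqrt2\,\lambda s_j^\circ<0.02\,s_j^\circ. \tag{5.3}
$$

In particular $s>0$. Put $w_j=x_js_j$ and $G'=x^Ts$.

By facts 1 and 3, the rows of $z(1)-\frac{79}{80}z$ and of $\frac{81}{80}z-z(1)$ lie in the second-order cone. Both $x_j$ and $x_j^2-\|Z_j\|^2$ are monotone in the order defined by this cone. Hence

$$
x_js_j^\circ=\frac{\mu x_j^2}{x_j^2-\|Z_j\|^2}\le\Bigl(\frac{81}{79}\Bigr)^2x_j(1)\,s_j(1),
$$

and (5.3) gives $G'\le1.1\,G$.

Let $R=SZ+XW$. Since $s_j^\circ Z_j+x_jW_j^\circ=0$, inequality (5.3) gives $\|R_j\|\le2\lambda x_js_j^\circ$. Let $Z^*,W^*$ be the Newton matrices of $(x,y,s)$. In the identity

$$
\Theta^{-1/2}(Z-Z^*)+\Theta^{1/2}(W-W^*)=(XS)^{-1/2}R
$$

the two terms on the left are orthogonal. With $h_j=Z_j^*/x_j$ and $\tilde h_j=Z_j/x_j$, it follows that

$$
\sum_jw_j\|h_j-\tilde h_j\|^2\le\sum_j\|R_j\|^2/w_j\le5\lambda^2G' .
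$$

We have $\|\tilde h_j\|<1$, $w_j\le G'$ and $w_j(1-\|\tilde h_j\|^2)=\mu s_j/s_j^\circ\ge0.98\,\mu$. Thus

$$
\pi_j\ge0.98\,\mu-2\sqrt5\,\lambda G'-5\lambda^2G'\ge0.98\,\mu-5.5\,\lambda G .
$$

The loop therefore stops at the latest when $\lambda\le\mu/(12G)$. By fact 2 this takes $O(\log\log(4G/\mu))$ iterations. □

With $\beta=1/2$ and $n\mu\ge\omega$ in Theorem 4.2 we have $G\le3n\mu$. Once the ellipsoids are selected, the procedure then needs $O(\sqrt n)$ Newton steps, and Lemma 3.2 applies to its output with $\mu/2$ in place of $\mu$.

Each of these steps solves a system with the sparsity pattern of $AA^T$ in which every entry is replaced by a block of order $\ell+1$. The preparation is thus more expensive than ordinary path-following, and it is meant for a problem that will be re-optimized many times. Afterwards, each perturbation in the absorbed family costs at most two back-solves with one stored factorization of $A\Theta A^T$.

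## 6. Conclusions

For a fixed constraint matrix and a family of perturbations known in advance, we have determined how much one feasibility restoration step can absorb when the starting point is chosen freely. On ellipsoids that contain the origin, the decoupled step matches every affine rule. On symmetric feasible families of dimension $k$, it absorbs any fraction below $1/k$, and this is best possible. The corresponding worst-case fraction on the central path is of order $1/n$. The gain comes from allowing some complementarity products to be far above the average.

We have not treated changes to the constraint matrix, and we report no numerical experiments. It remains to be seen whether approximate robust centers can be obtained using only the linear systems of an ordinary interior point code.
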